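# The Descent-Lemma Rate of Scaled Sign Gradient Descent Is Asymptotically Exact for Every Stable Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled sign gradient descent (scaled SIGNGD) is steepest descent in the maximum norm. For objectives that are $L$-smooth and $\mu$-strongly convex in that norm, Li, Lin, Li, Hong and Chen showed that a constant learning rate $\alpha\in(0,2/L)$ contracts the optimality gap by the factor $\zeta=1-\alpha\mu(2-\alpha L)$. The same estimate is known to be loose for Euclidean gradient descent. This paper proves that it is asymptotically exact for scaled SIGNGD. For every $\varepsilon\in(0,1)$, every sufficiently large $\kappa=L/\mu$ and every $\alpha\in(0,2/L)$, we construct a strongly convex objective in dimension $O(1/\varepsilon)$ and a trajectory on which each step retains at least the fraction $\zeta-\varepsilon\alpha\mu$ of the gap. Hence the best constant learning rate is asymptotically $1/L$. For $\kappa\ge64$ and $\alpha\le2/(L+\mu)$, quadratics already attain the rate up to a universal constant. In particular, the classical choice $2/(L+\mu)$ can need order $\kappa^2$ iterations to halve the gap. In the same range, we determine up to universal constants how much the rate improves when the curvature varies little across sign directions.

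## I. Introduction

Consider minimizing a differentiable function $f:\mathbb R^d\to\mathbb R$ by the scaled SIGNGD iteration
$$x_{k+1}=x_k-\alpha\|g_k\|_1\operatorname{sign}(g_k),\qquad g_k:=\nabla f(x_k),\tag{1}$$
where $\alpha>0$ is constant. A step uses one bit per coordinate and one scalar, which makes the method attractive when communication is costly [1].

Iteration (1) is steepest descent in the $\ell_\infty$-norm, and its standard analysis combines the descent lemma with the Polyak–Łojasiewicz (PL) inequality [2]–[4]. Li et al. [1] carried this out for all $\alpha\in(0,2/L)$ and obtained the contraction factor
$$\zeta:=1-\alpha\mu(2-\alpha L).\tag{2}$$
For Euclidean gradient descent (GD), the same argument also gives (2), but the exact factor under strong convexity is smaller [5]:
$$\max\{(1-\alpha\mu)^2,(1-\alpha L)^2\}.\tag{3}$$
With $\kappa:=L/\mu$, the minimum of (2) is $1-1/\kappa$, attained at $\alpha=1/L$. The minimum of (3) is about $1-4/\kappa$, attained at $\alpha=2/(L+\mu)$. It is therefore natural to ask whether (2) can also be sharpened for (1).

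The lower bounds that we know of do not decide this question. Guzmán and Nemirovski [6] used smoothed maxima to bound the oracle complexity of $\ell_\infty$-smooth convex minimization, tightly up to a logarithmic factor. Tao et al. [7] gave order-tight stationarity bounds for unscaled SIGNSGD. Closest to our setting, Islamov et al. [8] showed that steepest descent on a positive definite quadratic, in any norm, converges linearly for $\alpha<2/L$ and can diverge for $\alpha>2/L$. Jawanpuria et al. [9] studied constant learning rates for the spectral analogue of (1) on quadratics. To our knowledge, the worst-case linear rate of (1) inside the stable range has not been determined.

**Contributions.** First, we show that (2) is exact to first order as $\kappa\to\infty$, uniformly over $\alpha\in(0,2/L)$ and in a dimension independent of $\kappa$. The sublinear bound in [1, Theorem 1] also has the best possible constant as the horizon grows, even for convex objectives. Thus none of the three leading constants in that theorem can be improved.

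Second, suppose that the curvature along every sign vector lies in $[(1-\eta)L,L]$, and put $\delta:=2-\alpha L$. For $\kappa\ge64$ and $\alpha\le2/(L+\mu)$, we show that the worst-case decay exponent per iteration is
$$\Theta\Big(\frac{1-\zeta}{\kappa^{-1}+\delta^2+\eta^2}\Big).$$
The convergence guarantee needs the PL inequality but not convexity. The matching examples are strongly convex quadratics.

**Notations.** The $i$-th coordinate of $x$ is $x[i]$, and $\bar x$ is the mean of its coordinates. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. A sign vector is an element of $\{\pm1\}^d$. Signs are one bit, so $\operatorname{sign}(0)$ may be either $1$ or $-1$. No gradient coordinate vanishes along the trajectories in our lower-bound theorems, so those results hold under any convention. We write $f^*:=\min f$ and
$$V_k:=f(x_k)-f^*,\qquad \omega:=\alpha L,\qquad\delta:=2-\omega,\qquad\gamma:=\alpha\delta/2 .$$

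## II. Motivating Examples for Scaled SIGNGD

The factor (2) comes from two inequalities:
$$V_k-V_{k+1}\ge\gamma\|g_k\|_1^2,\qquad \|g_k\|_1^2\ge2\mu V_k.\tag{4}$$
Each one can be tight on its own.

**Example 1.** For $f(x)=\mu x^2/2$ on $\mathbb R$, the second inequality is an equality and $V_{k+1}=(1-\alpha\mu)^2V_k$. The steps meet curvature $\mu$ instead of $L$, so the progress matches (2) to first order only when $\omega$ is small.

**Example 2.** Let $0<p<1$. Let $h(z)=z^2+1/4$ for $|z|\le1/2$ and $h(z)=|z|$ otherwise. The convex function
$$f(x)=p\Big(\frac{x[1]+x[2]}2+h\Big(\frac{x[1]-x[2]}2\Big)\Big)+(1-p)x[3]$$
is smooth in the $\ell_\infty$-norm with $L=2p$. Take $\alpha=1$, $\operatorname{sign}(0)=-1$ and $x_0=(1/2,-1/2,0)$. The gradient alternates between $(p,0,1-p)$ and $(0,p,1-p)$. The first two coordinates swap at every step, while the third decreases by one. Each step lowers $f$ by exactly $1-p=\gamma\|g_k\|_1^2$.

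**Remark 1.** The function in Example 2 is unbounded below, and its oscillating pair never descends. Intuitively, near equality in the second part of (4) requires all coordinates that carry gradient to approach the minimizer at the same average speed. Our construction therefore uses many pairs that take turns oscillating. A slowly varying smoothed maximum passes the curvature from one pair to the next and preserves convexity.

## III. Exact Linear Rate of Scaled SIGNGD

We use the assumptions of [1]. Each is required for all $x,y\in\mathbb R^d$.

**Assumption 1** (strong convexity). $f(x)\ge f(y)+\nabla f(y)^\top(x-y)+\frac\mu2\|x-y\|_\infty^2$.

**Assumption 2** (PL inequality). $\|\nabla f(x)\|_1^2\ge2\mu(f(x)-f^*)$.

**Assumption 3** (smoothness). $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$.

Assumption 1 implies Assumption 2. For $0<\alpha<2/L$, Theorem 1 of [1] gives $V_k\le\zeta^kV_0$ under Assumption 3 together with Assumption 1 or 2. Under Assumption 3 alone, it gives
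$$\min_{0\le l\le k}\|g_l\|_1^2\le\frac{V_0}{\gamma(k+1)}.\tag{5}$$
Our main result matches these bounds. All proofs are in the Appendix.

**Theorem 1.** *Let $\varepsilon\in(0,1)$.*

1. *There is $\kappa_0$, depending only on $\varepsilon$, with the following property. Whenever $L/\mu\ge\kappa_0$ and $0<\alpha<2/L$, there are a function satisfying Assumptions 1–3 in dimension $d\le42/\varepsilon$ and a point $x_0$ for which (1) obeys*
$$V_{k+1}\ge(\zeta-\varepsilon\alpha\mu)V_k>0\qquad\text{for all }k\ge0.\tag{6}$$

2. *Let $0<\alpha<2/L$. For every $k\ge k_0(\varepsilon,\alpha L)$, there are a convex function that satisfies Assumption 3 and attains its minimum, in a dimension independent of $k$, and a point $x_0$ for which*
$$\min_{0\le l\le k}\|g_l\|_1^2\ge\frac{V_0}{(\gamma+\varepsilon\alpha)(k+1)}>0.\tag{7}$$

Let $\zeta^*(\alpha)$ be the supremum of $\limsup_kV_k^{1/k}$ over all dimensions, all functions satisfying Assumptions 1 and 3, and all trajectories of (1). Combining (6) with the bound $\zeta^*\le\zeta$ of [1] gives the following.

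**Corollary 1.** *As $\kappa\to\infty$, uniformly in $\omega=\alpha L\in(0,2)$,*
$$\zeta^*(\alpha)=1-\frac{\omega\,(2-\omega+o(1))}{\kappa}.$$
*Consequently $\inf_\alpha\zeta^*(\alpha)=1-(1+o(1))/\kappa$, and this rate is achieved if and only if $\alpha L\to1$.*

**Remark 2.** Learning rates $\alpha\ge2/L$ fail on $f(x)=Lx^2/2$, so Corollary 1 covers every useful constant learning rate. By (3), the corresponding expression for GD at fixed $\omega$ is $1-(2\omega+o(1))/\kappa$. The term $-\omega^2$ is thus an artifact of the proof in the Euclidean norm, but a real loss in the maximum norm.

**Remark 3.** The same contrast holds for (5). At $\alpha=1/L$ its right side is about $2LV_0/k$, while the exact Euclidean bound is about $4LV_0/(3k)$ [10]. By (7), the constant $2$ cannot be reduced for (1).

## IV. The Quadratic and Nearly Diagonal Settings

The functions constructed for Theorem 1 are in general not quadratic, and the error term in (6) dominates $1-\zeta$ when $\alpha$ is very close to $2/L$. This section addresses both points up to universal constants. It also identifies extra structure under which (2) can be improved.

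**Assumption 4.** For a given $\eta\in[0,2]$, all $x$, all $t>0$ and all sign vectors $s$,
$$s^\top(\nabla f(x+ts)-\nabla f(x))\ge(1-\eta)Lt .$$

Assumption 3 implies this with $\eta=2$, and convexity implies it with $\eta=1$. For a convex quadratic with Hessian $H$ and $L=\max_ss^\top Hs$, the smallest admissible $\eta$ is at most $2\sum_{i\ne j}|H_{ij}|/L$. So $\eta$ measures concentration of the Hessian on its diagonal, a property whose relevance to sign methods was pointed out in [4]. Define
$$r:=\frac{\omega\delta}{1+\kappa(\delta^2+\eta^2)}=\frac{1-\zeta}{\kappa^{-1}+\delta^2+\eta^2}.\tag{8}$$

**Theorem 2.** *There is a universal constant $C$ such that the following hold for (1).*

1. *Under Assumptions 2–4, if $0<\alpha<2/L$, then $V_k\le e^{1-rk/91}V_0$ for all $k$.*

2. *If $\kappa\ge64$, $\eta\in[0,2]$ and $0<\alpha\le2/(L+\mu)$, then there are a quadratic satisfying Assumptions 1–4 and a point $x_0$ with $V_k\ge e^{-Crk}V_0>0$ for all $k$.*

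**Remark 4.** For $\eta=1$, Assumption 4 places no restriction on convex functions, and $r\le1-\zeta$. Hence the exponent in [1] is attained by quadratics up to a universal constant. At $\alpha=2/(L+\mu)$ we have $1-\zeta=4/(\kappa+1)^2$. Scaled SIGNGD then needs $\Theta(\kappa^2)$ iterations in the worst case to halve the gap, although this learning rate is optimal for GD.

**Remark 5.** By (8), the exponent in [1] improves by an unbounded factor exactly when $\kappa^{-1}$, $\delta$ and $\eta$ all tend to zero. The largest value of $r$ has order $1/(\sqrt\kappa+\eta\kappa)$, and $\delta=\min\{1,\eta+\kappa^{-1/2}\}$ attains this order. The mechanism is inequality (16) below: the scalar $\|g_k\|_1$ accumulates the gradient mass whose sign has not flipped. This resembles the classical acceleration by over-relaxation [11] and by momentum [12].

## V. Conclusion

For scaled SIGNGD with a constant learning rate, the descent-lemma factor is exact to first order for large condition numbers, and the asymptotically best learning rate is $1/L$. Formula (8) quantifies the gain available when the curvature is nearly equal across sign directions. Our lower bounds concern worst-case initial points and do not cover varying learning rates or line search. The sharp leading constant on quadratics is not determined here.

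## Appendix

We use the standard fact that a differentiable convex $f$ satisfies Assumption 3 if and only if $f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac L2\|y-x\|_\infty^2$ for all $x,y$ [13, Theorem 2.1.5]. For convex functions, it therefore suffices to bound second derivatives along lines.

### A. A Convex Function With a Periodic Trajectory

Fix an integer $N\ge5$ and an odd $J$ with $1\le J\le N-2$. Put
$$d:=2N,\qquad\sigma:=1-\frac JN,\qquad\Delta:=\sigma+\frac1N\le1,\qquad\Lambda:=\frac{2J+9}N .$$
Index the coordinates by $\mathbb Z_{2N}$, and let $(\Pi x)[i]:=x[i-1]$.

**Lemma 1.** *There are a convex $C^\infty$ function $\phi$ with $\phi\circ\Pi=\phi$, an integer $T\ge1$, points $p_0,\dots,p_T$ with $\bar p_0=0$, and sign vectors $s_0,\dots,s_{T-1}$ such that:*

*(a) for all $x$ and $v$, $\nabla\phi(x)$ is a probability vector and $v^\top\nabla^2\phi(x)v\le\Lambda\|v\|_\infty^2$;*

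*(b) $x^\top\nabla\phi(x)-\phi(x)$ and $x^\top\nabla^2\phi(x)x$ are bounded on $\mathbb R^d$;*

*(c) $p_T=\Pi p_0-\sigma T\mathbf 1$, and for $k<T$ we have $p_{k+1}=p_k-s_k$, $\bar s_k=\sigma$ and $\phi(p_k)-\phi(p_{k+1})\le\Delta$;*

*(d) for $k<T$, throughout a neighborhood of $p_k$, $\partial_i\phi>0$ if $s_k[i]=1$ and $\partial_i\phi=0$ if $s_k[i]=-1$.*

*Proof.* Call the coordinates $\{j,j+N\}$ pair $j$, for $j\in\mathbb Z_N$. Write
$$y_i(x):=\frac{x[i]+x[i+N]}2,\qquad z_i(x):=\frac{x[i]-x[i+N]}2 .$$
Specifying $x$ amounts to specifying $y$ and $z$ with $y_{i+N}=y_i$ and $z_{i+N}=-z_i$. Let $S:=\{1,\dots,J\}\subset\mathbb Z_N$, with membership read modulo $N$. Let $T$ be an odd integer, to be taken large.

*Step 1: the trajectory.* Define $p_0$ by $\bar p_0=0$, $z_0=1/2$ and
$$y_i-y_{i-1}=T(1_{\{i\notin S\}}-\sigma),\qquad z_i=\begin{cases}-z_{i-1},&i\in S,\\ z_{i-1},&i\notin S.\end{cases}\tag{9}$$
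The first recursion is consistent because its increments sum to zero over $N$ consecutive indices. The second gives $z_{i+N}=-z_i$ because $J$ is odd.

Let $s_k[i]=-1$ if $i$ is the smaller coordinate of $p_k$ in a pair belonging to $S$, and let $s_k[i]=1$ otherwise. Put $p_{k+1}=p_k-s_k$. On a pair in $S$, a step fixes $y$ and reverses $z$. On any other pair, it fixes $z$ and lowers $y$ by one. Hence $|z_i(p_k)|=1/2$ and $\bar s_k=\sigma$. Since $T$ is odd, (9) says exactly that $p_T=\Pi p_0-\sigma T\mathbf 1$.

Put $\vartheta:=2\pi/N$ and $Z_k:=\sum_{j\in\mathbb Z_N}y_j(p_k)e^{\mathrm ij\vartheta}$. Then
$$Z_k=Z_0+k\sum_{j\in S}e^{\mathrm ij\vartheta},\qquad Z_T=e^{\mathrm i\vartheta}Z_0 .$$
The sum over $S$ is nonzero, so $|Z_0|$ is a positive constant times $T$. Moreover,
$$Z_k=Z_0(1-t+te^{\mathrm i\vartheta}),\qquad t:=k/T.\tag{10}$$
Set $A:=|Z_0|/N^2$ and $W:=A(1-\cos\vartheta)$.

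*Step 2: the function.* Let $h$ be the convolution of $|\cdot|$ with a smooth even probability density that is at most $1+1/N$ and has compact support in $(-1/2,1/2)$. Then $h$ is even and convex, $|h'|\le1$ and $h''\le2(1+1/N)$. Also $h(z)=|z|$ outside a compact subset of $(-1/2,1/2)$.

For a small $\psi>0$, chosen in Step 4, define the probability weights
$$\pi_j:=\frac1N\Big(1+\frac1N\cos(j\vartheta+\psi-\arg Z_0)\Big),\qquad j\in\mathbb Z_N .$$
For $l\in\mathbb Z_N$, let $I_l:=\{l,\dots,l+J\}$ and
$$\phi_l(x):=\sum_{j\in\mathbb Z_N}\pi_{j-l}\,y_j(x)+\sum_{j\in I_l}\pi_{j-l}\,h(z_j(x)).$$
Each $\phi_l$ is convex, its gradient is a probability vector, and $\phi_l\circ\Pi=\phi_{l-1}$. Furthermore,
$$v^\top\nabla^2\phi_l\,v\le\frac{2(J+1)}N\Big(1+\frac1N\Big)^2\|v\|_\infty^2\le\frac{2J+8}N\|v\|_\infty^2 .$$

Let $\xi_l$, $l\in\mathbb Z_N$, be independent random variables with a common smooth density that is positive exactly on $(-1/2,1/2)$. Define the smoothed maximum
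$$M(w):=\mathbb E\max_l(w_l+W\xi_l).$$
This function is smooth, convex and symmetric. The derivative $\partial_lM(w)$ is the probability that index $l$ attains the maximum. Thus $\nabla M$ is a probability vector, and
$$\partial_lM(w)>0\iff w_l>\max_j w_j-W.\tag{11}$$
For $W=1$, $M$ is the convolution of a Lipschitz function with a smooth compactly supported kernel, so its Hessian is bounded. By scaling, $u^\top\nabla^2M\,u\le C_N\|u\|_\infty^2/W$, where $C_N$ does not depend on $W$. Fix $T$ so large that $W\ge NC_N$, and set
$$\phi:=M(\phi_0,\dots,\phi_{N-1}).$$
This function is convex and $\Pi$-invariant.

*Step 3: properties (a)–(c).* By the chain rule, $\nabla\phi=\sum_l\partial_lM\,\nabla\phi_l$ and
$$v^\top\nabla^2\phi\,v=\sum_l\partial_lM\;v^\top\nabla^2\phi_l\,v+u^\top\nabla^2M\,u,\qquad u_l:=v^\top\nabla\phi_l.\tag{12}$$
Since $\|u\|_\infty\le\|v\|_\infty$, property (a) follows.

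For (b), take $v=x$ and $w_l=\phi_l(x)$. The functions $zh'(z)-h(z)$ and $z^2h''(z)$ are bounded, so $u_l=w_l+O(1)$ and $x^\top\nabla^2\phi_l\,x=O(1)$, uniformly in $x$. By (11), the first and second derivatives of $M$ involve only indices with $w_l\ge\max_jw_j-W$. For those indices, $u_l=\max_jw_j+O(1)$. Now (b) follows from $M(w)=\max_jw_j+O(1)$, $\nabla^2M\,\mathbf 1=0$ and (12).

For every $l$,
$$\phi_l(p_k)-\phi_l(p_{k+1})=\sum_{j\notin S}\pi_{j-l}\le(1+1/N)\sigma\le\Delta .$$
Since $\nabla M$ is a probability vector, the same bound holds for $\phi$. This completes (c).

*Step 4: property (d).* At $p_k$ every $h(z_j)$ equals $1/2$. By (10), up to an additive term independent of $l$, the value $\phi_l(p_k)$ equals
$$w_l=A\big[(1-t)\cos(l\vartheta-\psi)+t\cos((l-1)\vartheta-\psi)\big].$$
We claim that for small $\psi>0$ and all $0\le k<T$,
$$|w_0-w_1|<W,\qquad w_l<\max\{w_0,w_1\}-W\quad(l\ne0,1).\tag{13}$$

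First take $\psi=0$ and $0<t<1$. Then $|w_0-w_1|=|1-2t|W<W$. Since $N\ge5$, we have $W':=A(\cos\vartheta-\cos2\vartheta)>W$. For $l\notin\{0,1,2\}$,
$$w_0-w_l\ge(1-t)W+tW'>W .$$
Also $w_1-w_2=(1-t)W'+tW>W$.

Next take $\psi=0$ and $t=0$. Then $w_0-w_l>W$ for $l\notin\{0,\pm1\}$, while $w_0-w_{\pm1}=W$. The derivative of $w_0-w_{\pm1}$ with respect to $\psi$ at zero is $\mp A\sin\vartheta$. A small positive $\psi$ therefore turns these two equalities into the inequalities required by (13). It also preserves the finitely many strict inequalities above. This proves the claim.

By (11) and (13), near $p_k$ the gradient $\nabla\phi$ is a combination of $\nabla\phi_0$ and $\nabla\phi_1$ alone, with both weights positive. Near $p_k$, the derivative $\partial_i\phi_l$ is zero if $i$ is the smaller coordinate of a pair in $I_l$, and is positive otherwise. Since $I_0\cap I_1=S$, property (d) follows. ∎

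### B. Passing to a Strongly Convex Function

Keep the objects of Lemma 1 fixed. In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$.

**Lemma 2.** *For every sufficiently large $R$, there is a function $F$ on $\mathbb R^d$ with minimum $0$ that is $(1-o(1))/R$-strongly convex and $(\Lambda+o(1))$-smooth in the $\ell_\infty$-norm. Iteration (1) on $F$ with learning rate $1$ has a trajectory such that, uniformly in $k\ge0$,*
$$F(x_{k+1})\ge\Big(1-\frac{2\Delta+o(1)}R\Big)F(x_k)>0 .$$

*Proof.* By (a), $\phi(x+t\mathbf 1)=\phi(x)+t$. For $R>\phi(0)$, define the gauge
$$\rho(x):=\inf\{t>0:\phi(x/t)\le R\}.$$
It is convex, positively homogeneous and $\Pi$-invariant. It is $O(1/R)$-Lipschitz, because $\{\phi\le R\}$ contains the $\ell_\infty$-ball of radius $R-\phi(0)$. Averaging over the powers of $\Pi$ gives $\phi(x)\ge\phi(0)+\bar x$, so $\rho(x)>0$ whenever $\bar x>0$.

Put $\beta:=R^{-1/3}$, $Q:=\frac R2\rho^2$ and
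$$F(x):=Q(x)+\frac{\min\{\bar x,0\}^2}{2R}-\frac{\beta\bar x^2}{2R}+\frac{\beta^2}2\|x-\bar x\mathbf 1\|^2.\tag{14}$$
This function is $\Pi$-invariant and positively homogeneous of degree two.

*Step 1: curvature.* At a point with $\rho(x)=1$ we have $\phi(x)=R$. By (b), $D:=x^\top\nabla\phi(x)=R+O(1)$, uniformly over such points. The implicit function theorem shows that $\rho$ is smooth there, with $\nabla\rho=\nabla\phi/D$.

Let $\|v\|_\infty=1$ and $a:=v^\top\nabla\rho(x)=O(1/R)$. The vector $v-ax$ is tangent to the common level set of $\rho$ and $\phi$, and $\nabla^2\rho(x)\,x=0$. Consequently,
$$v^\top\nabla^2Q(x)v=Ra^2+\frac RD\,(v-ax)^\top\nabla^2\phi(x)(v-ax).$$
By (a), (b) and the Cauchy–Schwarz inequality,
$$\frac{1-o(1)}R\,(v^\top\nabla\phi(x))^2\le v^\top\nabla^2Q(x)v\le\Lambda+o(1).$$
The Hessian of $Q$ is constant along rays, so this controls it on all of $\{\rho>0\}$.

The function $Q$ is $C^1$, with zero gradient on the convex set $\{\rho=0\}$. Thus $F$ is $C^1$, and it is piecewise $C^2$ on every line. Its second derivative in direction $v$ is at most $\Lambda+o(1)$.

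For the lower bound, recall that $\rho(x)=0$ implies $\bar x\le0$. Hence, at all but finitely many points of a line with direction $v$, the first two terms of (14) have total second derivative at least $(1-o(1))(q^\top v)^2/R$ for some probability vector $q$. Where $\rho=0$, we take $q=\mathbf 1/d$.

Let $b:=\|v-\bar v\mathbf 1\|$. Every coordinate of $v$ is within $2b$ of $q^\top v$, so $1\le|q^\top v|+2b$. By Cauchy–Schwarz, the second derivative of $F$ is at least
$$\frac{1-o(1)}R(q^\top v)^2+\beta^2b^2-\frac\beta R\ \ge\ \frac1{(1+o(1))R+4\beta^{-2}}-\frac\beta R=\frac{1-o(1)}R .$$
This proves both curvature claims. Since $\nabla F(0)=0$, the minimum is $F(0)=0$.

*Step 2: values and gradients near $R\mathbf 1$.* Let $x=R\mathbf 1+p$ with $p$ bounded. Since $\rho(R\mathbf 1)=R/(R-\phi(0))$, the Lipschitz bound gives $\rho:=\rho(x)=1+O(1/R)$. The equation $\phi(x/\rho)=R$ becomes
$$R(\rho-1)=\rho\,\phi(p/\rho)=\phi(p)+o(1).$$
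Therefore
$$\begin{aligned}F(x)&=(1-\beta)R/2+\phi(p)+o(1),\\ \nabla F(x)&=(1+O(1/R))\,\nabla\phi(p/\rho)-(\beta/d)\mathbf 1+O(\beta^2).\end{aligned}\tag{15}$$
In particular, $\|\nabla F(x)\|_1=1+O(\beta)$. If $p=p_k+o(1)$ with $k<T$, then (d) and (15) show that $\nabla F(x)$ has no zero coordinate and has sign vector $s_k$.

*Step 3: an exact trajectory.* For $c=(c_0,\dots,c_{T-1})$ in the cube $B:=[1-\sqrt\beta,1+\sqrt\beta]^T$, define
$$u:=\sum_{k<T}c_ks_k,\qquad\lambda:=1-\frac{\bar u}R,$$
$$x_0:=R\mathbf 1+(I-\lambda\Pi)^{-1}(u-\bar u\mathbf 1),\qquad x_{k+1}:=x_k-c_ks_k .$$
Then $0<\lambda<1$ and $x_T=\lambda\Pi x_0$.

Because $\Pi$ is a single cycle, $I-\Pi$ is invertible on $\mathbf 1^\perp$. By (c), $(I-\Pi)p_0=\sum_{k<T}s_k-\sigma T\mathbf 1$. It follows that $x_k=R\mathbf 1+p_k+o(1)$ for $0\le k\le T$, uniformly over $c\in B$.

By Step 2, the continuous map $c\mapsto(\|\nabla F(x_k)\|_1)_{k<T}$ sends $B$ into itself for large $R$. Brouwer's theorem gives a fixed point. At this fixed point, $x_0,\dots,x_T$ are iterates of (1) with learning rate $1$. Homogeneity and $\Pi$-invariance continue the trajectory by $x_{k+T}=\lambda\Pi x_k$.

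For $k<T$, (15) and (c) give $F(x_k)=(1-o(1))R/2$ and $F(x_k)-F(x_{k+1})\le\Delta+o(1)$. The ratio $F(x_{k+1})/F(x_k)$ has period $T$ in $k$, so the claimed bound holds for all $k$. ∎

### C. Proof of Theorem 1

Put $N:=\lceil20/\varepsilon\rceil$, so that $2N\le42/\varepsilon$. When $\omega>\varepsilon$, let $J$ be the largest odd integer with $2J+10\le\omega N$. Then $1\le J\le N-2$ and $2J+14>\omega N$. Hence
$$\Lambda\le\omega-\frac1N,\qquad2\Delta\le\delta+\frac{16}N .$$
Note also that (1) on $f=F/\alpha$ with learning rate $\alpha$ coincides with (1) on $F$ with learning rate $1$.

*Statement 1.* If $\omega\le\varepsilon$, Example 1 suffices, since $(1-\alpha\mu)^2\ge1-2\alpha\mu=\zeta-\omega\alpha\mu$.

Otherwise, apply Lemma 2 with
$$R:=\frac N{(N+1)\alpha\mu}\ge\frac\kappa4 .$$
For fixed $\varepsilon$ there are finitely many possible $J$, so the error terms tend to zero uniformly in $\omega$ as $\kappa\to\infty$. For large $\kappa$, the function $F$ is $\alpha\mu$-strongly convex and $\omega$-smooth. Thus $f=F/\alpha$ satisfies Assumptions 1–3. Using $\Delta\le1$,
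$$1-\frac{V_{k+1}}{V_k}\le(2\Delta+o(1))\Big(1+\frac1N\Big)\alpha\mu\le\Big(\delta+\frac{18}N+o(1)\Big)\alpha\mu\le(\delta+\varepsilon)\alpha\mu .$$
This is (6).

*Statement 2.* By decreasing $\varepsilon$, we may assume that $\varepsilon<\omega$. Extend the points of Lemma 1 by $p_{l+T}:=\Pi p_l-\sigma T\mathbf 1$. For a fixed small $\beta>0$, put
$$\tilde\phi(x):=\frac{\phi(x)-\beta\bar x}{1-\beta\sigma}.$$
For $l<T$, (d) shows that $\nabla\tilde\phi(p_l)$ has no zero coordinate and has sign vector $s_l$. Its $\ell_1$-norm is $s_l^\top\nabla\tilde\phi(p_l)=1$. By symmetry, the whole sequence $(p_l)$ is a trajectory of (1) on $\tilde\phi$ with learning rate $1$.

Each step lowers $\tilde\phi$ by at most $(\Delta-\beta\sigma)/(1-\beta\sigma)\le\Delta$. No step raises it, because its smoothness constant is below $2$.

Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,\max\{0,1+\beta t\}\}$, and set
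$$F(x):=\chi\big(\tilde\phi(x)-\tilde\phi(p_k)\big).$$
This function is convex and attains its minimum $-1/(2\beta)$. Its smoothness constant is at most $\Lambda+O(\beta)$, which is at most $\omega$ for small $\beta$, independently of $k$. Its gradients at $p_0,\dots,p_k$ agree with those of $\tilde\phi$.

For $f=F/\alpha$ and $x_0=p_0$, we obtain $\|g_l\|_1=1/\alpha$ for all $l\le k$. For large $k$,
$$\alpha^2V_0\le\alpha\Big(k\Delta+\frac1{2\beta}\Big)\le(\gamma+\varepsilon\alpha)(k+1).$$
This is (7). ∎

### D. Proof of Theorem 2, Statement 1

Write $m_k:=\|g_k\|_1$, $s_k:=\operatorname{sign}(g_k)$ and
$$P_k:=\sum_i\max\{s_k[i]\,g_{k+1}[i],0\}.$$
Thus $P_k$ is the gradient mass whose sign survives step $k$. Assumption 4 in the direction $-s_k$ gives
$$m_{k+1}=2P_k-s_k^\top g_{k+1}\ge2P_k+(1-\delta-2\eta)m_k.\tag{16}$$

*Step 1: cross terms.* If $x$ and $y$ agree on a set $I$ of coordinates, then
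$$\sum_{i\in I}|\partial_if(x)-\partial_if(y)|\le\frac{\eta L}4\|x-y\|_\infty.\tag{17}$$
To prove this, we may assume that $f$ is $C^2$, since mollification preserves Assumptions 3 and 4. Let $H$ be its Hessian at any point. Let $u$ and $v$ have entries $\pm1$ on $I$ and on its complement, respectively, and be zero elsewhere. Both $u+v$ and $u-v$ are sign vectors, so
$$4u^\top Hv=(u+v)^\top H(u+v)-(u-v)^\top H(u-v)\le\eta L .$$
By linearity, the bound extends to every $v$ supported off $I$ with $\|v\|_\infty\le1$. Integrating from $y$ to $x$ and maximizing over $u$ gives (17).

*Step 2: a nearby point with small gradient.* Let $y$ minimize $f$ over the axis-parallel box with opposite corners $x_k$ and $x_{k+1}$. Let $I_+$ and $I_-$ be the sets of coordinates where $s_k[i]\,\partial_if(y)$ is positive and negative, respectively. By optimality, $y$ agrees with $x_{k+1}$ on $I_+$ and with $x_k$ on $I_-$. Applying (17) to each set, and using $s_k[i]\,g_k[i]\ge0$ on $I_-$, gives
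$$\|\nabla f(y)\|_1\le P_k+2\cdot\frac{\eta L}4\,\alpha m_k\le P_k+\eta m_k .$$

The descent lemma gives $\|\nabla f\|_1^2\le2L(f-f^*)$, so $\sqrt{2(f-f^*)}$ is $\sqrt L$-Lipschitz in the $\ell_\infty$-norm. Combining this with Assumption 2 at $y$ and with (16),
$$\sqrt{2\mu V_k}\le\sqrt{\mu L}\,\alpha m_k+\|\nabla f(y)\|_1\le\frac{m_{k+1}-m_k}2+\Gamma m_k,\tag{18}$$
where $\Gamma:=2\kappa^{-1/2}+\delta/2+2\eta$. By Cauchy–Schwarz, $4\Gamma^2\le33(\kappa^{-1}+\delta^2+\eta^2)$.

*Step 3: summation.* We may assume that $f$ is nonconstant, which forces $\kappa\ge1$. Then $r\le2\delta/(1+\kappa\delta^2)\le\kappa^{-1/2}\le1$. Put $T:=\lceil90/r\rceil$, so that $\sqrt\kappa\le T\le91/r$.

By the first inequality in (4), $V_k$ is nonincreasing and $\sum_{k<T}m_k\le\sqrt{TV_0/\gamma}$. Also $m_T\le\sqrt{2LV_T}\le T\sqrt{2\mu V_T}$. Summing (18) over $k<T$ therefore gives
$$\frac T2\sqrt{2\mu V_T}\le\Gamma\sqrt{TV_0/\gamma}.$$
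Hence $V_T\le33V_0/(rT)\le V_0/e$. Repeating the argument on consecutive blocks of $T$ steps proves the statement. ∎

### E. Proof of Theorem 2, Statement 2

Rescale so that $L=1$. Then $\alpha=\omega$, $\mu=1/\kappa$ and $\delta\ge2/(\kappa+1)\ge\mu$. We use $(1-\tau)^2\ge e^{-4\tau}$ for $0\le\tau\le1/2$.

*Case 1: $\eta<160\delta$ or $\kappa\eta^2<10^6$.* Here $r_0:=\omega\delta/(1+\kappa\delta^2)$ is at most a universal constant times $r$. It suffices to find a diagonal quadratic of trace one with decay exponent $O(r_0)$, since such a function satisfies Assumption 4 for every $\eta$.

If $\kappa\delta^2<16$, then $\delta<1/2$ and $\delta\le17r_0$. The function $f(x)=x^2/2$ gives $V_k=(1-\delta)^{2k}V_0$, as required.

If $\kappa\delta^2\ge16$, put $\tau_0:=4\omega/(\kappa\delta)$. Then $\tau_0\le\min\{\delta/2,1/4\}$ and $\tau_0\le5r_0$. The polynomial
$$\tau^2-\delta\tau+2\alpha\mu(1-\tau)$$
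is positive at $0$ and nonpositive at $\tau_0$, so it has a root $\tau\in(0,\tau_0]$. Take
$$f(x)=\frac\mu2x[1]^2+\frac{1-\mu}2x[2]^2,\qquad x_0=\Big(\frac1\tau,\frac1{2-\tau}\Big).$$
The root equation says that $\alpha\|g_0\|_1=1$. Hence $x_1=(1-\tau)(x_0[1],-x_0[2])$. By symmetry and homogeneity, $V_k=(1-\tau)^{2k}V_0$.

*Case 2: $\eta\ge160\delta$ and $\kappa\eta^2\ge10^6$.* We use a cycle of odd length. An alternating sign pattern on it has exactly one edge with equal signs, and this edge will move by one position per step.

Here $\delta\le1/80$ and $r\ge\delta/(2\kappa\eta^2)$. Choose an odd $n\ge3$ in $[\eta/(80\delta),\eta/(40\delta)]$, and set
$$b:=2\delta,\qquad\tau:=\frac{32}{\kappa n^2\delta},\qquad\lambda:=1-\tau .$$
Then
$$\tau\le\frac{204800\,\delta}{\kappa\eta^2}\le\frac\delta4,\qquad n\tau\le\frac1{80}.$$
In particular $\tau=O(r)$, so it suffices to obtain $V_k=\lambda^{2k}V_0$.

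Define two $n$-periodic sequences by giving their values for $0\le i<n$:
$$s_i:=(-1)^i,\qquad a_i:=\begin{cases}0,&i=0,\\ i/n-3,&i\text{ odd},\\ i/n+2,&i>0\text{ even}.\end{cases}$$
The $a_i$ sum to zero over a period, and $2\le s_ia_i\le3$ for $0<i<n$. Every sum of consecutive $a_i$ is therefore at most $3n/2$ in absolute value. By summation by parts, the numbers
$$e_i:=\tau\sum_{j\ge1}\lambda^{j-1}a_{i+j}$$
satisfy $b|e_i|\le3bn\tau/2\le\delta/25$. Put
$$y_0:=\frac{\delta-\tau}{2\alpha\lambda}\in\Big[\frac\delta8,\frac\delta2\Big],\qquad y:=y_0+be_0\in\Big[\frac\delta{16},\delta\Big],\qquad\nu:=n^2\tau y .$$
These choices give $b\ge2\mu$ and $2\mu\le\nu\le bn$.

Define the symmetric circulant matrix $K$ by
$$w^\top Kw:=b\sum_{i\in\mathbb Z_n}(w[i]-w[i+1])^2+b\|w-\bar w\mathbf 1\|^2+\nu\bar w^2 .$$
For a sign vector $w$, the first term is at most $4b(n-1)$, since $n$ is odd. The other two terms sum to $bn-(bn-\nu)\bar w^2$, and $|\bar w|\ge1/n$. The vector $s=(s_0,\dots,s_{n-1})$ attains both bounds. Thus the maximum over sign vectors is
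$$L_1:=s^\top Ks\le5bn\le\eta/4 .$$

On $\mathbb R^n\times\mathbb R$, take
$$f(w,t):=\tfrac12w^\top Kw+\tfrac12(1-L_1)t^2 .$$
Its curvature along sign vectors lies in $[1-L_1,1]$, which gives Assumptions 3 and 4. Moreover,
$$w^\top Kw\ge2\mu(\|w-\bar w\mathbf 1\|^2+\bar w^2)\ge\mu\|w\|_\infty^2,$$
and $1-L_1\ge1/2\ge\mu$. Hence Assumptions 1 and 2 hold.

Start from $x_0=(w,t)$, where
$$w[i]:=\sum_{j\ge0}\lambda^js_{i+j},\qquad t:=\frac1{1+\lambda}.$$
Direct calculation gives $(Ks)[i]=b(a_i-a_{i+1})+\nu/n^2$. Since $K$ is circulant,
$$(Kw)[i]=\sum_{j\ge0}\lambda^j(Ks)[i+j]=b(a_i-e_i)+y .$$
For $i=0$ this equals $y_0>0$. For $0<i<n$ it has the strict sign $s_i$, because $|y-be_i|<2b$. Therefore $\operatorname{sign}(g_0)=\hat s:=(s,1)$.

By construction, $x_0-\hat s=\lambda Ux_0$, where $U(w,t):=((w[i+1])_i,-t)$. The map $U$ is a signed permutation that preserves $f$, so $\nabla f(x_0-\hat s)=\lambda Ug_0$.

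Take the inner product of this identity with $\hat s$. The curvature along $\hat s$ is $1$. The signs of $Ug_0$ are opposite to those of $\hat s$, except in coordinate $n-1$, where its entry is $y_0$. Hence
$$\|g_0\|_1-1=\lambda(2y_0-\|g_0\|_1).$$
Since $1+2\lambda y_0=(1+\lambda)/\alpha$, this gives $\alpha\|g_0\|_1=1$. Thus $x_1=\lambda Ux_0$. By symmetry and homogeneity, $x_k=\lambda^kU^kx_0$ and $V_k=\lambda^{2k}V_0$. ∎
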